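\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\hG}{\widehat G}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Memory and speed of local parallel methods\\ for variational integration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The parallel Jacobi method of Ferraro, Mart\'in de Diego and Sato Mart\'in de Almagro solves the discrete Euler--Lagrange equations of a $\gamma$-th order Lagrangian with $n$ degrees of freedom by storing $\gamma n$ numbers per node. For $L=\frac12|q^{(\gamma)}|^2$ and $N$ time steps, it needs at least of the order of $N^{2\gamma}$ sweeps. We determine how far this can be reduced. For the same Lagrangian, a translation-invariant iteration with a fixed stencil, $m$ numbers per node and at most polynomial transient growth needs $N^{\lceil 2\gamma n/m\rceil-o(1)}$ sweeps to reduce the linearized error by a fixed factor. This exponent is attained when $n$ divides $m$ and when $m\geq\gamma n$. For general Lagrangians with positive-definite Hessian we construct nearest-neighbour methods with relaxation time $\mathcal O(N^2)$ using $\gamma n$ numbers per node, and $\mathcal O(N)$ using $2\gamma n$. Given a smoothly consistent discretization, they converge locally to any trajectory with positive-definite second variation, for suitable parameters that depend on the trajectory but not on $N$.
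\end{abstract}

\tableofcontents

\section{Introduction}

This paper is about the number of parallel sweeps needed to solve the boundary value problem of a variational integrator when each node communicates only with nearby nodes. The equations to be solved are
\begin{equation}\label{eq:DEL}
D_2L_d(q^{[\gamma-1]}_{k-1},q^{[\gamma-1]}_k)+D_1L_d(q^{[\gamma-1]}_k,q^{[\gamma-1]}_{k+1})=0\qquad\textbf{(DEL equations)}
\end{equation}
for $0<k<N$. Here $L_d$ discretizes a Lagrangian of order $\gamma$ with $n$ degrees of freedom, $q^{[\gamma-1]}=(q,\dot q,\dots,q^{(\gamma-1)})$, and the values at $k=0,N$ are given.

Ferraro, Mart\'in de Diego and Sato Mart\'in de Almagro \cite{FMS} solve the $k$-th equation for the $k$-th unknown, for all $k$ at once, and repeat. They show that this Jacobi method converges locally when the Hessian of the discrete action is positive-definite \cite[Propositions 6 and 8]{FMS}. The method suits graphics cards because all nodes run the same instructions, store only $\gamma n$ numbers and read only their two neighbours. However, it slows down as $\gamma$ grows. On the model Lagrangian $\frac12|q^{(\gamma)}|^2$ its relaxation time is at least of order $N^{2\gamma}$, and it is still at least of order $N^\gamma$ after adding a momentum term (Example~\ref{ex:jacobi}).

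We ask what can be achieved by any iteration that applies the same local rule at all interior nodes and stores $m$ numbers per node. The coefficients may depend on $N$ in any way. We require the trajectory at rest to be represented by the zero state, and transient error growth to be at most $\exp(N^{o(1)})$. Our first main result, Theorem~\ref{thm:lower}, says that the relaxation time on the model problem is then at least
\[
N^{\lceil 2\gamma n/m\rceil-o(1)}.
\]
The exponent is attained whenever $n$ divides $m$ (Proposition~\ref{prop:sharp}). The rounding matters: with $2\gamma n-1$ numbers per node the bound is still quadratic. It appears because a fractional exponent would force the iteration to amplify some long waves.

The second main result, Theorem~\ref{thm:upper}, gives nearest-neighbour methods with relaxation times $\mathcal O(N^2)$ for $m=\gamma n$ and $\mathcal O(N)$ for $m=2\gamma n$, for every $\gamma$. They apply to nonlinear Lagrangians with positive-definite Hessian and to smoothly consistent discretizations. With suitable parameters they converge locally to any trajectory whose second variation is positive-definite. Each interior node stores the even derivatives $q,\ddot q,\dots,q^{(2\gamma-2)}$ in place of $q^{[\gamma-1]}$. Some change of unknowns is necessary: for $\gamma=2$ and $n=1$, the unknowns and stencil of \cite{FMS} force an exponent of at least $3$ (Proposition~\ref{prop:jets}). For nearest-neighbour methods in our class, the answer on the model problem is therefore the following.
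\begin{center}
\begin{tabular}{c|ccc}
numbers per node & $m<\gamma n$ & $\gamma n\leq m<2\gamma n$ & $m\geq2\gamma n$\\ \hline
best exponent of $N$ & no convergent method & $2$ & $1$
\end{tabular}
\end{center}
Multigrid and cyclic reduction communicate over long distances and lie outside this class.

That local methods need at least of the order of $N$ sweeps is well known; see \cite{Rude} for a recent discussion. The closest stronger bounds we know are the following two. Olshevsky and Tsitsiklis \cite{OT} prove a quadratic bound for averaging on a line with one number per node. Arjevani, Shalev-Shwartz and Shamir \cite{ASS} bound a class of stationary $m$-step optimization methods by the $m$-th root of the condition number, using the product of the characteristic roots. That idea suggests the unrounded exponent $2\gamma n/m$ here. Our proof also draws on two classical ideas: stability on an interval constrains the interior symbol \cite{GR}, and well-posedness excludes fractional Puiseux exponents, as for hyperbolic polynomials \cite[Ch.~12]{Hor}.

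For $\gamma=1$, the rates $N^2$ and $N$ are the classical ones of the Jacobi method and its acceleration by momentum \cite{Frankel,Polyak}. For higher orders we combine the splitting of a biharmonic problem into Poisson problems with boundary corrections \cite{GP} with the successive scaling argument of Fisher and Fuller \cite{FF}. A boundary layer lemma needed for this is proved in the Appendix.

\section{Variational discrete equations and local relaxations}

\subsection{Higher-order systems}

Let $Q\subset\R^n$ be open and let $L\colon T^{(\gamma)}Q\to\R$ be smooth, with positive-definite Hessian $\mathcal W=\partial^2L/\partial q^{(\gamma)}\partial q^{(\gamma)}$. We fix $T>0$ and put $h=T/N$ and $t_k=kh$. Positive constants $c,C$ do not depend on $N$.

The Euler--Lagrange equations can be written as $q^{(2\gamma)}=f(q^{[2\gamma-1]})$. They define a vector field $\mathcal X$ on $T^{(2\gamma-1)}Q$. Let $q^*\colon[0,T]\to Q$ be a solution and put $W(t)=\mathcal W(q^{*[\gamma]}(t))$. The second variation at $q^*$ is the quadratic form on $H^\gamma_0$ associated with the formally self-adjoint operator
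\begin{equation}\label{eq:A}
\mathcal Ay=(-1)^\gamma W\bigl(y^{(2\gamma)}-Df\cdot y^{[2\gamma-1]}\bigr).
\end{equation}

A regular discrete Lagrangian generates a discrete Hamiltonian map \cite{MW,CFM}. We carry it to $T^{(2\gamma-1)}Q$ by the Legendre transformation of $L$ and call the result $\Psi_h$. The projection $\pi\colon T^{(2\gamma-1)}Q\to T^{(\gamma-1)}Q$ takes orbits of $\Psi_h$ to solutions of \eqref{eq:DEL}.

\begin{definition}\label{def:consistent}
We call $L_d$ \textbf{smoothly consistent} along $q^*$ if
\[
\Psi_h(x)=x+h\mathcal X(x)+h^2\mathcal Y(h,x)
\]
on a fixed neighbourhood of the curve $q^{*[2\gamma-1]}$, with $\mathcal Y$ smooth up to $h=0$.
\end{definition}

This holds for the exact discrete Lagrangian, whose map is the flow of $\mathcal X$. It also holds whenever the discrete Hamiltonian map is a consistent partitioned Runge--Kutta method.

The \textbf{model problem} is $L=\frac12|q^{(\gamma)}|^2$ on $Q=\R^n$ with its exact discrete Lagrangian. Its discrete trajectories are the jets at the times $t_k$ of the polynomials of degree less than $2\gamma$. There is exactly one for each choice of boundary data $\mathbf b=(q_0^{[\gamma-1]},q_N^{[\gamma-1]})$.

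\subsection{Local relaxations}

\begin{definition}\label{def:local}
Fix integers $m,r\geq1$. A \textbf{local relaxation} with memory $m$ and radius $r$ assigns to each large $N$ a $C^1$ sweep $\bar s=\Phi(s,\mathbf b)$ on states $s=(s_0,\dots,s_N)$, $s_k\in\R^m$, defined on an open set, with the following properties.
\begin{enumerate}
\item Each $\bar s_k$ depends only on $\mathbf b$ and on the $s_l$ with $|l-k|\leq r$.
\item There is a $C^1$ map $\varphi$, independent of $k$ and $\mathbf b$, with $\bar s_k=\varphi(s_{k-r},\dots,s_{k+r})$ for $r<k<N-r$.
\item There is a $C^1$ map $\psi$, independent of $k$ and $\mathbf b$, such that at a fixed point the values $\psi(s_{k-r},\dots,s_{k+r})$, $r<k<N-r$, are the positions $q_k$ of a solution of \eqref{eq:DEL} with data $\mathbf b$.
\end{enumerate}
\end{definition}

All these maps may depend on $N$. Earlier iterates that a method keeps are counted in $m$.

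\begin{definition}
Let $G=D_s\Phi$ at a fixed point. The method has \textbf{relaxation time} $K\geq1$ with \textbf{transient} $\Gamma\geq1$ there if, in the maximum norm,
\begin{equation}\label{eq:decay}
\|G^j\|\leq\Gamma e^{-j/K}\quad\text{for all }j\geq0.
\end{equation}
It is \textbf{stable with relaxation time $K$} if this holds with $\log\Gamma\leq N^{o(1)}$.
\end{definition}

Inequality \eqref{eq:decay} implies local convergence, by Ostrowski's theorem \cite[10.1.3]{OR}. If all powers of $G$ are bounded by $\Gamma$ and $\|G^J\|\leq1/e$, then \eqref{eq:decay} holds with $K=J$ and transient $e\Gamma$. A lower bound for $K$ is thus a lower bound for the number of sweeps that reduce every linearized error by the factor $e$.

For the model problem, we always require $\Phi(0,0)=0$ and take $G$ at this fixed point. This makes the linearized interior rule translation-invariant.

\begin{example}\label{ex:jacobi}
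For the model problem, the damped Jacobi method of \cite{FMS} has $m=\gamma n$, $r=1$ and $G=I-\omega\mathcal D^{-1}\mathrm H$ on the nodes $0<k<N$. Here $\mathrm H$ is the Hessian of the discrete action and $\mathcal D$ is its block diagonal. On the jets of a fixed bump function $y$, the form $\mathrm H$ is at most $\int|y^{(\gamma)}|^2$. By scaling, the form $\mathcal D$ is at least $ch^{1-2\gamma}\sum_k|y(t_k)|^2\geq cN^{2\gamma}$. Hence $\mathcal D^{-1}\mathrm H$ has an eigenvalue $0<\nu\leq CN^{-2\gamma}$. Its eigenvalues have mean $1$, so convergence keeps $\omega$ bounded, and $K\geq cN^{2\gamma}$.

With a scalar momentum term, each eigenvalue $\nu$ gives two multipliers satisfying $(1-\mu_1)(1-\mu_2)=\omega\nu$. Again $\omega$ is bounded, and $K\geq cN^\gamma$.
\end{example}

\section{A lower bound for the number of sweeps}\label{sec:lower}

Throughout this section we work with the model problem. Until Section~\ref{sec:sharp} we fix a local relaxation that is stable with relaxation time $K$, and take $N$ large.

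\subsection{The symbol}

The interior rows of $G$ have the form $(Gs)_k=\sum_{|l|\leq r}G_ls_{k+l}$. Define
\[
\hG(z)=\sum_{|l|\leq r}G_lz^l,\qquad \Delta(z)=\det(I-\hG(z)),\qquad
\chi_N(\sigma,\theta)=\det\bigl((1+\sigma)I-\hG(e^{\ii\theta})\bigr).
\]
Put $k_0=\lfloor N/2\rfloor$, and let $E(z)$ send $v\in\CC^m$ to the state $(z^{k-k_0}v)_{k=0}^N$.

\begin{lemma}\label{lem:symbol}
For $|z|=1$, the eigenvalues of $\hG(z)$ have modulus at most $2$. The Laurent polynomial $\Delta$ is nonzero and vanishes at $z=1$ to order at least $2\gamma n$. In particular, $mr\geq\gamma n$.
\end{lemma}

\begin{proof}
For $j=\lfloor N/4r\rfloor$, the boundary rows do not influence the middle node in $j$ sweeps. Thus $(G^jE(z)v)_{k_0}=\hG(z)^jv$, and the spectral radius of $\hG(z)$ is at most $\Gamma^{1/j}\leq2$.

Let $S$ be the shift of sequences. If $\Delta$ were zero, the minors of $I-\hG(z)$ would give a nonzero null vector whose entries are Laurent polynomials with exponents in $[-mr,mr]$. This is a solution of $\hG(S)s=s$ supported on at most $2mr+1$ consecutive nodes. Placed in the middle of the interval it satisfies $Gs=s$, contradicting \eqref{eq:decay}.

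Let $\widehat R(z)$ be the symbol of $D\psi(0)$. By the implicit function theorem, the fixed point depends differentiably on $\mathbf b$ near $0$. Differentiating, we obtain for each polynomial $q$ of degree less than $2\gamma$ a state $s$ with
\begin{equation}\label{eq:bulk}
\bigl((I-\hG(S))s\bigr)_k=0,\qquad(\widehat R(S)s)_k=q(t_k)\qquad(r<k<N-r).
\end{equation}
Multiplication by the adjugate gives $(\Delta(S)s)_k=0$ for $mr<k<N-mr$. So $s$ agrees, for $2mr<k<N-2mr$, with a two-sided infinite solution $\tilde s$ of this scalar recurrence. The sequences $(I-\hG(S))\tilde s$ and $\widehat R(S)\tilde s-q$ are annihilated by $\Delta(S)(S-1)^{2\gamma}$, and they vanish on an interval longer than the order of this recurrence. They are therefore zero, so $\tilde s$ satisfies \eqref{eq:bulk} for all $k\in\mathbb Z$.

Let $\mathcal S$ be the space of complex two-sided solutions of $\hG(S)s=s$. The Smith normal form over $\CC[z,z^{-1}]$ shows that $\mathcal S$ is finite-dimensional, and that the generalized $1$-eigenspace of $S$ in $\mathcal S$ has dimension equal to the order of $\Delta$ at $1$. The map $\widehat R(S)$ commutes with $S$. Its image contains the $2\gamma n$-dimensional space of polynomial sequences above, on which $S-1$ is nilpotent. The order is thus at least $2\gamma n$. Finally, $z^{mr}\Delta(z)$ is a polynomial of degree at most $2mr$.
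\end{proof}

The assertions about $\Delta$ used only that $1$ is not an eigenvalue of $G$.

\subsection{Scaling limits}

The next lemma shows that no choice of boundary rules can compensate for growing or very slow waves in the interior. Limits may be taken along any subsequence of values of $N$.

\begin{lemma}\label{lem:limit}
Suppose that $K\leq N^C$, $0<\varepsilon_N\leq C$, $N^{c-1}\leq\vartheta_N\leq1$ and $|M_N|\geq N^{-C}$, and that
\[
M_N^{-1}\chi_N(\varepsilon_N\eta,\vartheta_N\xi)\longrightarrow\chi_\infty(\eta,\xi)
\]
locally uniformly on $\CC^2$. Let $\xi_0\in\R$ satisfy $\chi_\infty(\cdot,\xi_0)\not\equiv0$. Then:
\begin{enumerate}
\item[(i)] $\chi_\infty(\cdot,\xi_0)$ has no zero with positive real part;
\item[(ii)] if $\varepsilon_NK\to0$, it has no zero at all.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that a zero $\eta_0$ violates (i) or (ii). Choose a closed disc $U$ centred at $\eta_0$, lying in the open right half-plane in case (i), and $0<\varrho\leq1$, so that $\chi_\infty\neq0$ on $\partial U\times\{|\xi-\xi_0|\leq\varrho\}$. In both cases the disc $U_N=1+\varepsilon_NU$ lies in $\{|\mu|\geq e^{-1/(2K)}\}$ for large $N$. By \eqref{eq:decay}, $(\mu-G)^{-1}$ is holomorphic there and bounded by $C\Gamma K$.

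Write $z=e^{\ii\theta}$ with $\theta=\vartheta_N(\xi_0+\varrho u)$ and $|u|\leq1$. By Rouch\'e's theorem, $\hG(z)$ has a constant number $\ell\geq1$ of eigenvalues in $U_N$. Since $\|G\|\leq\Gamma$, Cramer's rule gives $\|(\mu-\hG(z))^{-1}\|\leq C\Gamma^{m-1}N^C$ on $\partial U_N$.

The interior rows of $GE(z)-E(z)\hG(z)$ vanish. Consequently
\[
GE(z)-E(z)\hG(z)=z^{-k_0}F_-(z)+z^{N-k_0}F_+(z),
\]
where $F_\pm$ are Laurent polynomials with exponents in $[-2r,2r]$ and coefficients of norm at most $C\Gamma$. Integrate the identity
\[
(\mu-G)^{-1}E-E(\mu-\hG)^{-1}=(\mu-G)^{-1}(GE-E\hG)(\mu-\hG)^{-1}
\]
over $\partial U_N$. The first term contributes nothing. Taking the block row $k_0$ and then the trace, we get
\begin{equation}\label{eq:trace}
\ell=g_-(u)e^{-\ii k_0\theta}+g_+(u)e^{\ii(N-k_0)\theta},
\end{equation}
with $g_\pm$ holomorphic on $|u|\leq1$ and bounded by $(N\Gamma)^C$.

Put $\Lambda=N\vartheta_N\varrho/6$, multiply \eqref{eq:trace} by $e^{-\Lambda u^2}$ and integrate over $[-1,1]$. The left side is at least $c\Lambda^{-1/2}$. In the term with $g_\pm$, move the path to $u=x\pm\ii(1-|x|)$, $-1\leq x\leq1$. Since $k_0$ and $N-k_0$ are at least $N/3$, the product of the two exponentials has modulus at most
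\[
e^{-\Lambda(2|x|-1)}\,e^{-2\Lambda(1-|x|)}=e^{-\Lambda}
\]
on this path. Hence $e^\Lambda\Lambda^{-1/2}\leq C(N\Gamma)^C$. This is impossible, because $\Lambda$ grows at least like a positive power of $N$ while $\log\Gamma\leq N^{o(1)}$.
\end{proof}

\subsection{Rounding up the exponent}

\begin{theorem}\label{thm:lower}
Consider a local relaxation for the model problem, with memory $m$, any fixed radius and $\Phi(0,0)=0$. If it is stable with relaxation time $K$, then
\[
\liminf_{N\to\infty}\frac{\log K}{\log N}\geq\left\lceil\frac{2\gamma n}{m}\right\rceil.
\]
\end{theorem}

\begin{proof}
Put $p=\lceil2\gamma n/m\rceil$, and suppose that $K\leq N^\kappa$ along a subsequence, with $0<\kappa<p$. With $\zeta=e^{\ii\theta}-1$, expand
\[
e^{\ii mr\theta}\chi_N(\sigma,\theta)=\sum_{a=0}^m\sum_{b=0}^{2mr}c_{ab}\,\sigma^a\zeta^b.
\]
We have $c_{m0}=1$. By Lemma~\ref{lem:symbol}, the $c_{ab}$ are bounded and $c_{0b}=0$ for $b<2\gamma n$. Pass to a subsequence on which all the limits $v_{ab}=\lim\log|c_{ab}|/\log N\in[-\infty,0]$ exist. We say that $(a,b)$ \emph{dominates} at $(X,Y)\in\R^2$ if it maximizes
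\[
\ell_{ab}(X,Y)=v_{ab}+aY+bX.
\]
These pairs give the largest terms when $|\zeta|\approx N^X$ and $|\sigma|\approx N^Y$. Pairs with $v_{ab}=-\infty$ never dominate and are discarded. Ties between the others occur on finitely many lines. Call $X\in(-1,0)$ \emph{regular} if it is not the abscissa of a vertical tie line or of a crossing of two distinct tie lines. All but finitely many $X$ are regular.

\emph{Step 1. If $X$ is regular, $Y<-\kappa$ and only $(a,b)$ dominates at $(X,Y)$, then $a=0$.}
Take $\varepsilon_N=N^Y$, $\vartheta_N=N^X$ and $M_N=c_{ab}N^{aY+bX}$. The limit is $\chi_\infty=\eta^a(\ii\xi)^b$, and Lemma~\ref{lem:limit}(ii) with $\xi_0=1$ gives $a=0$.

\emph{Step 2. If $X$ is regular, $Y<0$ and several pairs dominate at $(X,Y)$, then the slope $\tau$ of the tie line through that point is an integer.}
The dominating pairs have distinct values of $a$ and a common value of $b+\tau a$. Take $\vartheta_N=N^X$. Choose $\varepsilon_N>0$ so that the maximum $M_N$ of $|c_{ab}|\varepsilon_N^a\vartheta_N^b$ over these pairs is attained at least twice. This is possible because different pairs give the maximum for small and for large $\varepsilon_N$. The tie forces $\varepsilon_N=N^{Y+o(1)}$, so the terms from all other pairs are $o(M_N)$. Along a further subsequence we obtain
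\[
\chi_\infty(\eta,\xi)=\sum e_{ab}\eta^a\xi^b,
\]
a sum over the dominating pairs with at least two nonzero coefficients. Hence $\chi_\infty(\cdot,\pm1)\not\equiv0$, and $\chi_\infty(\eta_0,1)=0$ for some $\eta_0\neq0$. Since $b+\tau a$ is constant,
\[
\chi_\infty\bigl(e^{\ii\pi\tau j}\eta_0,(-1)^j\bigr)=0\quad\text{for all }j\in\mathbb Z.
\]
If the rational number $\tau$ is not an integer, the points $e^{\ii\pi\tau j}\eta_0$ form a regular polygon centred at $0$ with at least three vertices. One of them has positive real part, contradicting Lemma~\ref{lem:limit}(i).

\emph{Step 3. Comparison of the scales $X=-1$ and $X=0$.}
Call $(a,b)$ \emph{heavy} if $(p-1)a+b>(p-1)m$, and \emph{light} otherwise. Pairs with $a=0$ are heavy, since $b\geq2\gamma n>(p-1)m$. Heavy pairs have $b\geq1$, so they lose to $(m,0)$ when $X<0\leq Y$. For regular $X$, let $Y^*(X)$ be the largest $Y$ at which a heavy pair dominates. By Step 1,
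\begin{equation}\label{eq:Ystar}
-\kappa\leq Y^*(X)<0.
\end{equation}
Moving in the direction $(1,p-1)$ increases every heavy $\ell_{ab}$ more than every light one. Thus $Y^*(X)-(p-1)X$ is nondecreasing, and $Y^*$ can only jump upwards.

On each interval of regular values, the graph of $Y^*$ lies on a tie line. On this line a heavy pair $(a,b)$ ties with the light pair $(a',b')$ that dominates just above it. Then $a'>a$, and the slope is
\[
\tau=\frac{b-b'}{a'-a}>p-1.
\]
Step 2 gives $\tau\geq p$. Therefore $Y^*(X)-pX$ is nondecreasing. Comparison with $X\to0$ gives $Y^*(X)\leq pX$. Letting $X\to-1$ in \eqref{eq:Ystar}, we obtain $\kappa\geq p$, a contradiction.
\end{proof}

\subsection{Sharpness}\label{sec:sharp}

\begin{proposition}\label{prop:sharp}
If $n$ divides $m$, the model problem has a local relaxation with memory $m$, radius $\gamma$, relaxation time $\mathcal O(N^{\lceil2\gamma n/m\rceil})$ and polynomial transient.
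\end{proposition}

\begin{proof}
Treating the components separately, we may take $n=1$. Put $p=\lceil2\gamma/m\rceil$. Since $\lfloor mp/2\rfloor\geq\gamma$, we can write $\gamma=a_1+\dots+a_J$ with at most $\lfloor m/2\rfloor$ \emph{double} summands $a_j\leq p$ and, if $m$ is odd, at most one \emph{single} summand $a_j\leq p/2$. Consider the system
\[
(2-S-S^{-1})^{a_j}w_j=w_{j+1}\quad(1\leq j\leq J),\qquad w_{J+1}=0.
\]
It has a solution in which $w_1$ samples the polynomial determined by $\mathbf b$. At the nodes $k\leq\gamma$ and $k\geq N-\gamma$, the sweep assigns the values of this solution. At the other nodes, the $j$-th equation has a symmetric Toeplitz matrix. Its spectrum lies in $[cN^{-2a_j},4^{a_j}]$, by $a_j$ applications of the discrete Poincar\'e inequality.

For a single summand, use Richardson iteration with step $4^{-a_j}$. It stores one number and contracts by $1-cN^{-2a_j}$. For a double summand, add the momentum coefficient $\rho^2$, where $1-\rho=cN^{-a_j}$ with $c$ small. This stores two numbers. The scaled eigenvalues $\nu$ lie in $[(1-\rho)^2,1]$, so the roots of $\mu^2-(1+\rho^2-\nu)\mu+\rho^2$ have modulus $\rho$. The $l$-th power of this iteration has Euclidean norm at most $C(l+1)\rho^l$.

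Run all these iterations simultaneously, setting unused memory to zero. The resulting $G$ is block triangular, with a bounded number of bounded blocks. Hence $\|G^l\|\leq C\sqrt N(l+1)^Ce^{-clN^{-p}}$, which gives the claim.
\end{proof}

\section{Parallel relaxation of the even derivatives}\label{sec:method}

The end nodes in Proposition~\ref{prop:sharp} use the explicit solution of the model problem. We now describe nearest-neighbour methods for a general Lagrangian, in which each end uses only its own boundary data.

Split a point of $T^{(2\gamma-1)}Q$ as $x=(w,v)$, where
\[
w=(q,q^{(2)},\dots,q^{(2\gamma-2)}),\qquad v=(q^{(1)},q^{(3)},\dots,q^{(2\gamma-1)}).
\]
We index these components by a superscript $\alpha=1,\dots,\gamma$. The Euler--Lagrange equations become $\dot w=v$, $\dot v=F(w,v)$, with $F=(w^2,\dots,w^\gamma,f)$. For a parameter $\delta>0$, define linear maps $B_\pm$ by
\begin{equation}\label{eq:B}
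(B_\pm x)^\alpha=\sum_{l=0}^\alpha\binom\alpha l(\pm\delta)^lq^{(\alpha-1+l)}.
\end{equation}
On the jet of a curve this is $(1\pm\delta\partial_t)^\alpha q^{(\alpha-1)}$. The highest derivative that occurs is $v^\alpha$. Hence $B_\pm(w,v)=\lambda$ is equivalent to $v=C_\pm(w,\lambda)$, where $C_\pm$ is linear and its component $\alpha$ involves only the components $1,\dots,\alpha$ of $w$ and $\lambda$.

The state is $s=(\lambda_-,w_1,\dots,w_{N-1},\lambda_+)$, so every node stores $\gamma n$ numbers. Each pair of adjacent nodes determines one step of the integrator. That is, we solve
\begin{equation}\label{eq:local}
\begin{aligned}
\Psi_h(w_k,v_k^+)&=(w_{k+1},v_{k+1}^-),&&1\leq k\leq N-2,\\
\Psi_h(x_0)&=(w_1,v_1^-),&&B_-x_0=\lambda_-,\\
\Psi_h(w_{N-1},v_{N-1}^+)&=x_N,&&B_+x_N=\lambda_+
\end{aligned}
\end{equation}
for $v_k^\pm$, $x_0$ and $x_N$. Given positive weights $\omega_\alpha,\omega'_\alpha$, put
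\[
\Omega_k=\operatorname{diag}\bigl(\omega_1I,\dots,\omega_{\gamma-1}I,\omega_\gamma\mathcal W(w_k,v_k^+)\bigr),\qquad
\Omega'=\operatorname{diag}(\omega'_1I,\dots,\omega'_\gamma I).
\]
The sweep $\Phi$ moves each even derivative in proportion to the jump of the next odd one:
\begin{equation}\label{eq:method}
\begin{aligned}
\bar w_k&=w_k+h\,\Omega_k(v_k^+-v_k^-),\\
\bar\lambda_-&=\lambda_--h^2\,\Omega'(\pi x_0-q_0^{[\gamma-1]}),\\
\bar\lambda_+&=\lambda_+-h^2\,\Omega'(\pi x_N-q_N^{[\gamma-1]})
\end{aligned}
\qquad\textbf{(even relaxation)}.
\end{equation}
Its fixed points correspond to orbits of $\Psi_h$ with the prescribed boundary data, and so they give solutions of \eqref{eq:DEL}. With one more parameter $\beta>0$, and with $s^{(j)}$ denoting the $j$-th iterate, we also define
\begin{equation}\label{eq:momentum}
s^{(j+1)}=\Phi(s^{(j)},\mathbf b)+e^{-2\beta h}(s^{(j)}-s^{(j-1)})\qquad\textbf{(accelerated even relaxation)}.
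\end{equation}
Both are local relaxations of radius $1$. Their memories are $\gamma n$ and $2\gamma n$.

\section{Convergence}\label{sec:convergence}

In this section the second variation at $q^*$ is positive-definite on $H^\gamma_0$, the discrete Lagrangian is smoothly consistent along $q^*$, and $\mathbf b$ is the boundary data of $q^*$.

The maps $\Psi_h^k$, $k\leq N$, approximate the flow with error $\mathcal O(h)$ in $C^1$. The continuous shooting problem is nondegenerate because $\mathcal A$ has no kernel in $H_0^\gamma$. By the inverse function theorem, for large $N$ there is an orbit
\[
x_k^*=q^{*[2\gamma-1]}(t_k)+\mathcal O(h)
\]
with data $\mathbf b$. Near it, the equations \eqref{eq:local} have locally unique smooth solutions. Indeed, the derivative of the $w$-part of $\Psi_h$ with respect to $v$ is $hI+\mathcal O(h^2)$, and $x\mapsto(w,B_\pm x)$ is invertible.

\subsection{The linearized sweep}

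From now on $w$, $v$, $\lambda$ and $x$ denote complex variations. Let $\mathsf V$ be the space of triples $u=(w,\lambda_-,\lambda_+)$ with $w\in H^1([0,T],\CC^{\gamma n})$ and $\lambda_\pm\in\CC^{\gamma n}$. Write $\|u\|_1$ for its norm, and $\|u\|_0$ for the norm with $L^2$ in place of $H^1$. Put $t_-=0$, $t_+=T$ and $v_\pm=C_\pm(w(t_\pm),\lambda_\pm)$. Let $\Omega(t)$ be defined like $\Omega_k$, with $W(t)$ in the last block. With $DF$ evaluated along $q^*$, define
\begin{align*}
\fa(u,\tilde u)&=\int_0^T\Bigl(\langle\dot w,\dot{\tilde w}\rangle+\langle DF\cdot(w,\dot w),\tilde w\rangle\Bigr)dt
+\sum_\pm\Bigl(\mp\langle v_\pm,\tilde w(t_\pm)\rangle+\langle\pi(w(t_\pm),v_\pm),\tilde\lambda_\pm\rangle\Bigr),\\
\fm(u,\tilde u)&=\int_0^T\langle\Omega^{-1}w,\tilde w\rangle\,dt+\sum_\pm\langle\Omega'^{-1}\lambda_\pm,\tilde\lambda_\pm\rangle.
\end{align*}
The form $\fa$ is bounded on $\mathsf V$ and does not depend on the weights. The trace inequality $|w(t_\pm)|^2\leq C\|u\|_1\|u\|_0$ gives
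\begin{equation}\label{eq:garding}
\bigl|\fa(u,u)-\|u\|_1^2\bigr|\leq C\|u\|_1\|u\|_0.
\end{equation}

We identify a variation of the state with an element of $\mathsf V$ by interpolating the $w_k$ linearly and extending them as constants on the two end intervals. On the resulting subspace $\mathsf V_h$ we have $h\|u\|_1\leq C\|u\|_0$.

\begin{lemma}\label{lem:forms}
The derivative of \eqref{eq:method} at the fixed point is $G=I-h^2A_h$, where $\fm_h(A_hu,\tilde u)=\fa_h(u,\tilde u)$ for two forms on $\mathsf V_h$ satisfying
\[
|\fa_h(u,\tilde u)-\fa(u,\tilde u)|+|\fm_h(u,\tilde u)-\fm(u,\tilde u)|\leq Ch\|u\|_1\|\tilde u\|_1.
\]
The form $\fm_h$ is an inner product whose norm is uniformly equivalent to $\|\cdot\|_0$, and $\fa_h$ satisfies \eqref{eq:garding} uniformly in $h$.
\end{lemma}

\begin{proof}
The jumps vanish at the fixed point, so the derivative of $\Omega_k$ does not enter. The formula for $G$ therefore holds with
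\begin{align*}
\fm_h(u,\tilde u)&=h\sum_{k=1}^{N-1}\langle\Omega_k^{-1}w_k,\tilde w_k\rangle+\sum_\pm\langle\Omega'^{-1}\lambda_\pm,\tilde\lambda_\pm\rangle,\\
\fa_h(u,\tilde u)&=-\sum_{k=1}^{N-1}\langle v_k^+-v_k^-,\tilde w_k\rangle+\langle\pi x_0,\tilde\lambda_-\rangle+\langle\pi x_N,\tilde\lambda_+\rangle.
\end{align*}
Put $d_k=(w_{k+1}-w_k)/h$. After summation by parts, the first term of $\fa_h$ equals
\[
\sum_{k=1}^{N-2}\Bigl(h\langle v_k^+,\tilde d_k\rangle+\langle v_{k+1}^--v_k^+,\tilde w_{k+1}\rangle\Bigr)+\langle v_1^-,\tilde w_1\rangle-\langle v_{N-1}^+,\tilde w_{N-1}\rangle.
\]
Linearizing \eqref{eq:local} and using Definition~\ref{def:consistent}, we find
\[
v_k^+=d_k+\mathcal O(h)(|w_k|+|d_k|),\qquad
v_{k+1}^--v_k^+=hDF(t_k)\cdot(w_k,d_k)+\mathcal O(h^2)(|w_k|+|d_k|).
\]
Both $x_0$ and $(w_1,v_1^-)$ equal $(w_1,v_-)+\mathcal O(h)(|w_1|+|\lambda_-|)$, and similarly at the other end. Substitution gives a Riemann sum for $\fa$, up to $\mathcal O(h)\|u\|_1\|\tilde u\|_1$. The coefficients are smooth and the functions piecewise linear, so the quadrature errors in $\fa_h$ and $\fm_h$ have the same size. The norm equivalence holds for piecewise linear functions. The last claim follows from \eqref{eq:garding} and $h\|u\|_1\leq C\|u\|_0$.
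\end{proof}

\subsection{The choice of parameters}

\begin{proposition}\label{prop:weights}
For every sufficiently small $\delta>0$ there are weights $\omega_\alpha,\omega'_\alpha>0$ such that, for all $\sigma$ with $\re\sigma\geq0$, the equation $\fa(u,\cdot)+\sigma\fm(u,\cdot)=0$ has no nonzero solution in $\mathsf V$.
\end{proposition}

\begin{proof}
Order the unknowns in $2\gamma$ blocks $w^1,\lambda^1,w^2,\lambda^2,\dots,w^\gamma,\lambda^\gamma$, where $\lambda^\alpha=(\lambda_-^\alpha,\lambda_+^\alpha)$. Let $\mathsf V^j$ be the subspace on which all blocks after the $j$-th vanish. Let $\fm^j$ be the part of $\fm$ that involves block $j$, with its weight set to $1$.

\emph{Step 1. For small $\delta$, every $j$ and $\re\sigma\geq0$, the problem}
\begin{equation}\label{eq:reduced}
u\in\mathsf V^j,\qquad\fa(u,\tilde u)+\sigma\fm^j(u,\tilde u)=0\quad\text{for all }\tilde u\in\mathsf V^j
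\end{equation}
\emph{has only the zero solution.}
Let $j=2\alpha-1$ or $j=2\alpha$, and put $y=w^1$. Testing with $\tilde w^1,\dots,\tilde w^\alpha$ gives ordinary differential equations, so $w$ is smooth. It also gives $\dot w^l(t_\pm)=v^l_\pm$ for $l\leq\alpha$. The equations with $l<\alpha$ read $\ddot w^l=w^{l+1}$. By the triangular form of \eqref{eq:B},
\[
w^l=y^{(2l-2)},\qquad\lambda_\pm^l=(1\pm\delta\partial_t)^ly^{(l-1)}(t_\pm)\qquad(l\leq\alpha).
\]
It is thus enough to show that $y=0$. Testing with $\tilde\lambda^1,\dots,\tilde\lambda^{\alpha-1}$ shows that $y,\dots,y^{(\alpha-2)}$ vanish at both ends. Put $\mathcal A_\alpha=(-\partial_t^2)^\alpha$ for $\alpha<\gamma$, and $\mathcal A_\gamma=\mathcal A$. Each $\mathcal A_\alpha$ is positive-definite on $H_0^\alpha$.

If $j=2\alpha-1$, then $\lambda^\alpha=0$. By \eqref{eq:A}, the remaining conditions are
\[
\sigma(-\partial_t^2)^{\alpha-1}y+\mathcal A_\alpha y=0,\qquad(1\pm\delta\partial_t)^\alpha y^{(\alpha-1)}(t_\pm)=0.
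\]
Lemma~\ref{lem:layer} in the Appendix gives $y=0$.

If $j=2\alpha$, the remaining conditions are $\mathcal A_\alpha y=0$ and $\sigma\lambda^\alpha+e=0$, where $e=(y^{(\alpha-1)}(t_-),y^{(\alpha-1)}(t_+))$. Since $\mathcal A_\alpha$ has no kernel in $H_0^\alpha$, we have $\|y\|_{C^{2\alpha-1}}\leq C|e|$, with $C$ independent of $\delta$. Hence $|\lambda^\alpha-e|\leq C\delta|e|$, and
\[
0=\re\sigma\,|\lambda^\alpha|^2+\re\langle e,\lambda^\alpha\rangle\geq(1-C\delta)|e|^2.
\]
So $e=0$ and $y=0$.

\emph{Step 2. Induction on the blocks.}
Fix such a $\delta$. We construct a positive combination $\mathfrak n^j$ of $\fm^1,\dots,\fm^j$ such that $\fa+\sigma\mathfrak n^j$ has no kernel on $\mathsf V^j$ when $\re\sigma\geq0$. By Step 1 we can take $\mathfrak n^1=\fm^1$. We claim that $\mathfrak n^j=\varepsilon\mathfrak n^{j-1}+\fm^j$ works for small $\varepsilon$.

Otherwise there are $\varepsilon\to0$, numbers $\sigma$ with $\re\sigma\geq0$, and kernel elements $u\in\mathsf V^j$ with $\|u\|_0=1$. Then $\re\fa(u,u)\leq0$, so $\|u\|_1$ is bounded by \eqref{eq:garding}. Consequently
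\begin{equation}\label{eq:massbound}
|\sigma|\bigl(\varepsilon\mathfrak n^{j-1}(u,u)+\fm^j(u,u)\bigr)\leq C.
\end{equation}
Along a subsequence, $u$ converges weakly in $\mathsf V$ and strongly in $\|\cdot\|_0$ to some $u_0\neq0$. If $\sigma$ has a bounded subsequence, then $u_0$ solves \eqref{eq:reduced}, contradicting Step 1. If $|\sigma|\to\infty$, then \eqref{eq:massbound} shows first that $u_0\in\mathsf V^{j-1}$ and then that $\varepsilon\sigma$ is bounded. Testing with $\mathsf V^{j-1}$ and passing to the limit contradicts the choice of $\mathfrak n^{j-1}$.

The weights are now defined by $\fm=\mathfrak n^{2\gamma}$.
\end{proof}

\subsection{The rate of convergence}

Multiplying all weights by a common positive factor multiplies $A_h$ by that factor and preserves the conclusion of Proposition~\ref{prop:weights}. Lemma~\ref{lem:forms} gives $\|A_h\|_h\leq Ch^{-2}$, where $\|\cdot\|_h$ is the norm of $\fm_h$. We fix the factor so that $\|h^2A_h\|_h\leq\frac12$ for all small $h$.

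\begin{lemma}\label{lem:resolvent}
There are $0<c_0\leq1$ and $C_0>0$ such that, for small $h$, $\|(A_h-\nu)^{-1}\|_h\leq C$ for all $\nu$ outside
\[
\mathcal P=\{\nu\in\CC:\ \re\nu>c_0,\ \ (\im\nu)^2<C_0^2\re\nu,\ \ |\nu|<h^{-2}\}.
\]
\end{lemma}

\begin{proof}
The bound is clear for $|\nu|\geq h^{-2}$. By \eqref{eq:garding} for $\fa_h$, the numerical range of $A_h$ lies in a fixed region $(\im\nu)^2\leq C_1(\re\nu+C_1)$. At distance at least $1$ from this region, the resolvent has norm at most $1$. Let $\mathcal N$ be the set of points at distance less than $1$.

We claim that the resolvent is uniformly bounded on $\mathcal N\cap\{\re\nu\leq c_0\}$ for some $c_0\in(0,1]$ and all small $h$. Otherwise there are $h\to0$, $\nu_h\to\nu$ with $\re\nu\leq0$, and $u_h\in\mathsf V_h$ with $\|u_h\|_h=1$ and $\|(A_h-\nu_h)u_h\|_h\to0$. By \eqref{eq:garding}, $u_h$ is bounded in $\mathsf V$. A subsequence converges weakly in $\mathsf V$ and strongly in $\|\cdot\|_0$ to some $u\neq0$. Every element of $\mathsf V$ is a limit in $\|\cdot\|_1$ of elements of $\mathsf V_h$, so Lemma~\ref{lem:forms} gives $\fa(u,\cdot)=\nu\fm(u,\cdot)$. This contradicts Proposition~\ref{prop:weights}.

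Finally, for large $C_0$, every point of $\mathcal N$ with $\re\nu>c_0$ satisfies $(\im\nu)^2<C_0^2\re\nu$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $L$ be a smooth $\gamma$-th order Lagrangian with positive-definite Hessian $\mathcal W$. Let $q^*$ be a solution on $[0,T]$ with positive-definite second variation, and let $L_d$ be smoothly consistent along $q^*$. There are parameters $\delta,\omega_\alpha,\omega'_\alpha,\beta$, independent of $N$, such that for large $N$:
\begin{enumerate}
\item the method \eqref{eq:method} has relaxation time $\mathcal O(N^2)$;
\item the method \eqref{eq:momentum} has relaxation time $\mathcal O(N)$.
\end{enumerate}
In both cases the transient is $\mathcal O(N^{5/2})$, and the method converges locally to the solution of \eqref{eq:DEL} that approximates $q^*$.
\end{theorem}

\begin{proof}
For $\nu\in\mathcal P$ and small $h$,
\[
|1-h^2\nu|^2\leq1-h^2(1-C_0^2h^2)\re\nu\leq1-c_0h^2/2.
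\]
So $|\mu|\geq e^{-c_0h^2/8}$ implies $(1-\mu)/h^2\notin\mathcal P$, and then $\|(\mu-G)^{-1}\|_h\leq Ch^{-2}$. Cauchy's formula gives $\|G^j\|_h\leq Ch^{-2}e^{-c_0h^2j/8}$. Passing to the maximum norm costs a factor $C\sqrt N$. This proves the first statement.

For the second, take $\beta=2C_0+1$, $c_1=c_0/(8\beta)$ and $\rho=e^{-\beta h}$. The derivative of \eqref{eq:momentum} is
\[
G'=\begin{pmatrix}(1+\rho^2)I-h^2A_h&-\rho^2I\\ I&0\end{pmatrix}.
\]
Inverting $\mu-G'$ reduces to inverting $\mu h^2(A_h-\nu)$, where $h^2\nu=1+\rho^2-\mu-\rho^2/\mu$. We claim that $|\mu|\geq e^{-c_1h}$ implies $\nu\notin\mathcal P$. Write $\mu=\rho e^{\tau+\ii\phi}$, so that $\tau\geq\tau_0:=(\beta-c_1)h$, and put
\[
\nu_1+\ii\nu_2:=\frac{h^2\nu}{2\rho}=\cosh\beta h-\cosh(\tau+\ii\phi).
\]
If $\nu\in\mathcal P$ and $h$ is small, then $c_0h^2/2<\nu_1<1$ and $\nu_2^2\leq C_0^2h^2\nu_1$. Also $\cosh\beta h-\cosh\tau_0\leq2c_1\beta h^2\leq\nu_1/2$, and $\cosh\tau_0\leq2$. Therefore
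\[
1=\cos^2\phi+\sin^2\phi\leq\frac{(\cosh\beta h-\nu_1)^2}{\cosh^2\tau_0}+\frac{\nu_2^2}{\sinh^2\tau_0}
\leq1-\frac{\nu_1}4+\frac{C_0^2\nu_1}{(\beta-c_1)^2}<1,
\]
which proves the claim. Thus the spectrum of $G'$ lies inside the circle $|\mu|=e^{-c_1h}$, and its resolvent is $\mathcal O(h^{-2})$ on that circle. Cauchy's formula finishes the proof as before.
\end{proof}

\begin{remark}
For the exact discrete Lagrangian and small $h$, the second variation is positive-definite exactly when the Hessian of the discrete action is, by the classical argument with broken extremals. The hypothesis on $q^*$ is then the one used in \cite[Propositions 6 and 8]{FMS}.
\end{remark}

\begin{corollary}\label{cor:table}
For the model problem there is no stable local relaxation of radius $1$ with $m<\gamma n$. Among stable local relaxations of radius $1$, the least value of $\liminf\log K/\log N$ is $2$ if $\gamma n\leq m<2\gamma n$, and $1$ if $m\geq2\gamma n$. A larger fixed radius does not lower either value.
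\end{corollary}

\begin{proof}
On the model problem the methods of Section~\ref{sec:method} are linear, so they fix the origin. Apply Lemma~\ref{lem:symbol} and Theorems~\ref{thm:lower} and~\ref{thm:upper}, setting unused memory to zero.
\end{proof}

\section{Examples}

\subsection{Cubic splines}

For $L=\frac12|\ddot q|^2$, node $k$ stores $q_k$ and $a_k=\ddot q_k$. For $1<k<N-1$, the sweep \eqref{eq:method} is
\begin{align*}
\bar q_k&=q_k+\omega_1\Bigl(q_{k-1}-2q_k+q_{k+1}-\frac{h^2}6(a_{k-1}+4a_k+a_{k+1})\Bigr),\\
\bar a_k&=a_k+\omega_2(a_{k-1}-2a_k+a_{k+1}).
\end{align*}
For planar motion, four numbers per node give relaxation time $\mathcal O(N^2)$, while the Jacobi method needs at least $cN^4$ with the same memory. Five, six or seven numbers do not improve the exponent. Eight give $\mathcal O(N)$.

With one degree of freedom, no modification of the update of $(q_k,\dot q_k)$ on the same stencil can do as well.

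\begin{proposition}\label{prop:jets}
Let $\gamma=2$ and $n=1$. Consider a local relaxation for the model problem with memory $2$ and radius $1$, whose fixed points are the discrete trajectories $s_k=(q_k,\dot q_k)$. If it is stable with relaxation time $K$, then $K\geq N^{3-o(1)}$.
\end{proposition}

\begin{proof}
The jets of cubics at three consecutive nodes form a four-dimensional subspace of $\R^6$. The two DEL equations span its annihilator. In the variables $(q,h\dot q)$ we therefore have
\[
I-\hG(e^{\ii\theta})=P\begin{pmatrix}24(1-\cos\theta)&12\ii\sin\theta\\-12\ii\sin\theta&8+4\cos\theta\end{pmatrix}
\]
for a real matrix $P=(p_{jl})$ depending on $N$. With $A=p_{11}$, $B=p_{22}$, $J=p_{21}-p_{12}$ and $D=\det P$,
\[
\chi_N=\sigma^2+\bigl(24A(1-\cos\theta)+B(8+4\cos\theta)+12\ii J\sin\theta\bigr)\sigma+48D(1-\cos\theta)^2.
\]
These four numbers are bounded by Lemma~\ref{lem:symbol}. Since $P$ is real,
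\begin{equation}\label{eq:real}
D\leq AB+J^2/4\leq C(|B|+|J|).
\end{equation}
Suppose that $K\leq N^\kappa$ along a subsequence, with $0<\kappa<3$. We may assume that the ratio $|D|/(|B|+|J|+N^{-10})$ is either bounded or tends to infinity.

In the first case choose $\kappa<\kappa'<\kappa''<3$, and put $\varepsilon_N=N^{-\kappa'}$, $\vartheta_N=N^{-\kappa''/3}$ and
\[
M_N=\varepsilon_N\max(\varepsilon_N,|B|,|J|\vartheta_N,|A|\vartheta_N^2).
\]
Since $\vartheta_N^3=o(\varepsilon_N)$, we have $D\vartheta_N^4=o(M_N)$. A subsequential limit $\chi_\infty$ is then a nonzero polynomial divisible by $\eta$. This contradicts Lemma~\ref{lem:limit}(ii).

In the second case, \eqref{eq:real} gives $D<-N^{-10}$, and $J=o(|D|)$. Along a subsequence, one of the angles $\xi_0\in\{\pi/2,\pi\}$ satisfies
\[
|24A(1-\cos\xi_0)+B(8+4\cos\xi_0)|\geq c(|A|+|B|).
\]
Let $\varepsilon_N$ be the positive root of the real quadratic obtained from $\chi_N(\cdot,\xi_0)$ by dropping $J$. Take $\vartheta_N=1$ and $M_N=\max(\varepsilon_N^2,\varepsilon_N(|A|+|B|),|D|)$. A subsequential limit satisfies $\chi_\infty(\cdot,\xi_0)\not\equiv0$ and $\chi_\infty(1,\xi_0)=0$. This contradicts Lemma~\ref{lem:limit}(i).
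\end{proof}

\subsection{The hypotheses of the lower bound}

Translation invariance cannot be dropped from Theorem~\ref{thm:lower}. For $\gamma=n=m=1$, red--black overrelaxation treats even and odd nodes differently and has relaxation time $\mathcal O(N)$ \cite{Young}. The condition $\Phi(0,0)=0$ serves the same purpose, since a nonlinear rule could read the parity of a node from a nonuniform fixed point.

Some bound on the transient is also needed. Take $m=n$ and $r=2\gamma$, and assign the exact values near the ends. Let every other node take the value extrapolated by a polynomial from its $2\gamma$ left neighbours. Then $G$ is nilpotent and the method terminates after at most $N$ sweeps. It satisfies \eqref{eq:decay} with $K=1$ and $\Gamma=e^{\mathcal O(N)}$.

\section{Conclusions and future work}

For stable translation-invariant local methods on the model problem, the best exponent depends only on the ratio of the dimension of phase space to the memory of a node, whenever $n$ divides $m$ or $m\geq\gamma n$. The memory and stencil of \cite{FMS} allow the exponent $2$ for every order $\gamma$. The exponent $1$ requires twice that memory. Both are achieved locally for nonlinear problems under the hypotheses of Theorem~\ref{thm:upper}.

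The parameters in that theorem come from compactness arguments and depend on the trajectory. We have not estimated them or the basins of attraction, and we have not tested the methods numerically. A practical implementation would need a rule for choosing them. We also leave open whether the exponent $3$ of Proposition~\ref{prop:jets} is attained, and what the best exponent is for wide stencils when $m<\gamma n$ is not a multiple of $n$.

\appendix
\section{Appendix}

\begin{lemma}\label{lem:layer}
Let $\alpha\geq1$, and let $\mathcal B$ be a formally self-adjoint differential operator of order $2\alpha$ on $[0,T]$ with smooth matrix coefficients. Suppose that its leading coefficient is $(-1)^\alpha W(t)$ with $W(t)$ positive-definite, and that its form is positive-definite on $H_0^\alpha$. For all sufficiently small $\delta>0$ and all $\sigma$ with $\re\sigma\geq0$, the only solution of
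\[
\sigma(-\partial_t^2)^{\alpha-1}y+\mathcal By=0,\qquad
y^{(l)}(t_\pm)=0\ \ (0\leq l\leq\alpha-2),\qquad
(1\pm\delta\partial_t)^\alpha y^{(\alpha-1)}(t_\pm)=0
\]
is $y=0$.
\end{lemma}

\begin{proof}
Suppose that there are nonzero solutions along a sequence $\delta\to0$. We pass to subsequences without further mention.

If $\sigma$ is bounded, normalize $\|y\|_{C^{2\alpha-1}}=1$. The equation bounds $y^{(2\alpha)}$, so $y$ converges in $C^{2\alpha-1}$ to a nonzero solution in $H_0^\alpha$. This limit satisfies $\sigma\|y^{(\alpha-1)}\|_{L^2}^2+\int\langle\mathcal By,y\rangle=0$, which contradicts positivity.

Now let $R=|\sigma|^{1/2}\to\infty$. Put $g=y^{(\alpha-1)}$. The lower derivatives of $y$ are iterated integrals of $g$ from $0$, so $g\neq0$. Normalize $\|g\|_\infty+R^{-1}\|\dot g\|_\infty=1$. Integrating the equation $\alpha-1$ times gives
\begin{equation}\label{eq:integrated}
\sigma g=W\ddot g+W_1\dot g+W_0g+\int_0^tV(t,t')g(t')\,dt'+\varpi(t).
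\end{equation}
Here $W_1$, $W_0$ and $V$ are fixed smooth matrix functions, and $\varpi$ is a polynomial of degree at most $\alpha-2$, equal to zero if $\alpha=1$.

The boundary conditions make $g$ orthogonal to all such polynomials. Pair \eqref{eq:integrated} with $\varpi$ and integrate the term $W\ddot g$ by parts once. Since all norms on these polynomials are equivalent, we get $\|\varpi\|^2\leq CR\|\varpi\|$. Thus $\varpi$ and its derivatives are $\mathcal O(R)$. Equation~\eqref{eq:integrated} now gives $W\ddot g=\sigma g+\mathcal O(R)$. Repeated differentiation of \eqref{eq:integrated} gives $g^{(l)}=\mathcal O(R^l)$ for every $l$.

Choose a point where $|g|+R^{-1}|\dot g|\geq\frac12$, and rescale time by the factor $R$. If the point stays within $\mathcal O(1/R)$ of an end, rescale about that end, with the new variable $x$ increasing into the interval. Otherwise rescale about the point itself. The rescaled functions converge locally, with all derivatives, to a bounded nonzero solution $e$ of
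\[
e''=\Sigma^2e,\qquad\Sigma=e^{\ii\phi/2}W(t^*)^{-1/2},\qquad|\phi|\leq\pi/2,
\]
on $[0,\infty)$ or on $\R$, for some $t^*\in[0,T]$. The eigenvalues of $\Sigma$ have positive real part. This excludes the whole line, and on the half-line it gives $e(x)=\exp(-x\Sigma)e(0)$.

At either end, the last boundary condition says that $(1-\delta R\,\partial_x)^\alpha$ annihilates the rescaled function at $x=0$. Divide by $(1+\delta R)^\alpha$ and let $\delta R/(1+\delta R)\to\tau\in[0,1]$. We obtain
\[
\bigl((1-\tau)I+\tau\Sigma\bigr)^\alpha e(0)=0.
\]
This matrix is invertible, so $e=0$, a contradiction.
\end{proof}

\end{document}
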